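# Exact Recovery Condition for Blind-Block Orthogonal Least Squares and the Complexity of Verifying It

Claude

*Autonomous unpublished manuscript*

## Abstract

Block orthogonal least squares (BOLS) with a blind stopping rule senses a block-sparse spectrum without knowing its sparsity or the noise level. The recovery conditions proposed for it are easy to evaluate, but they are not necessary. In this paper, we determine the necessary and sufficient condition and the cost of verifying it. We first show that the first iteration decides worst-case success, and that the stopping rule acts as one more inactive block. When several snapshots are fused by an $\ell_q$ norm, this principle holds precisely for $q\ge2$. We then show that a semidefinite program evaluates the single-snapshot condition within a factor $\sqrt{\pi/2}$, which is optimal unless P = NP. Finally, deciding the condition exactly is complete for the universal theory of the reals, even arbitrarily close to the coherence threshold below which it always holds.

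## 1. Introduction

Compressive spectrum sensing (CSS) identifies occupied frequency bands from few measurements. The occupied frequencies form blocks, and the receiver usually knows neither the number of blocks nor the noise level. Lu, Xu, Wang and Tian [1] addressed both points with the B-BOLS-CSS algorithm. It runs BOLS until the largest block correlation is at most a fixed fraction of the residual norm; a scalar rule of this form appears in [2]. Their analysis uses a sufficient condition from [3], called the exact recovery condition (ERC), and a computable bound on the reconstructible sparsity level.

For blocks of length one and without the stopping rule, the theory is complete. Tropp [4] found the necessary and sufficient condition for orthogonal matching pursuit (OMP) to recover every signal on a given support. Soussen et al. [5] proved that orthogonal least squares has the same condition. It takes one pseudoinverse to check, and for OMP it does not change with the number of snapshots [6].

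Less is known for longer blocks. Eldar, Kuppinger and Bölcskei [7] gave a sufficient condition for block OMP (BOMP) in terms of a sum of spectral norms. This approach was carried over to BOLS in [1], [3] and to several snapshots in [8]. Lozano, Świrszcz and Abe [9] gave a weaker sufficient condition for BOMP in terms of a mixed operator norm. The same norm, with a semidefinite relaxation, occurs in Bach's analysis of the group lasso [10].

To our knowledge, no necessary and sufficient condition is known for BOLS. The difficulty is that BOLS orthonormalizes every block again after each projection, which stretches different directions of a block by different amounts.

In this paper we ask what the exact condition for blind BOLS is, and how closely a computable condition can approach it. Our contributions are the following.

1. We find the exact condition for any number of snapshots and every fusion exponent $q\ge2$. It coincides with that of blind BOMP, and it gives a guarantee in Gaussian noise. For every $q<2$ the two algorithms differ.

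2. We show that the semidefinite relaxation is itself the exact condition for least-squares selection with many snapshots. In contrast to the scalar case, additional snapshots can destroy recovery, and we give the sharp factor.

3. We prove that the semidefinite test has the best guarantee possible in polynomial time, unless P = NP, and we identify the complexity of exact verification. The known hardness of the restricted isometry and null space properties [11] involves a search over supports. Here a single given support is already hard. The reconstructible sparsity level cannot be approximated within $m^{1/2-\varepsilon}$, where $m$ is the number of measurements.

Section 2 gives the model and definitions. Section 3 presents the results, Section 4 compares them with existing ones, and Section 5 concludes. The longer proofs are in the appendices.

## 2. Preliminaries

### 2.1. Notations and Assumptions

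The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector and the spectral norm of a matrix. For a matrix $Z$ with columns $z_l$, let
$$|Z|_q=\Big(\sum_l\|z_l\|^q\Big)^{1/q},\qquad |Z|_\infty=\max_l\|z_l\|.$$
The exponents $p$ and $q$ always satisfy $1/p+1/q=1$. The standard basis vectors are $e_i$.

The measurement matrix $D\in\mathbb R^{m\times n}$ has $N_B$ blocks $D[j]\in\mathbb R^{m\times d}$. As in [1], we assume $D[j]^TD[j]=I$. This does not restrict the BOLS selection rule, which depends only on the spans of the blocks. The block-coherence is $\mu_B=\max_{i\ne j}\|D[i]^TD[j]\|/d$.

For a set $Q$ of blocks, $D_Q$ is the corresponding submatrix, $P_Q$ is the projection onto its span, and $P_Q^\perp=I-P_Q$. The projection onto the span of $P_Q^\perp D[j]$ is $\Pi_{Q,j}$. The support $S$ has $k$ blocks, and $D_S$ has full column rank.

### 2.2. Compressive Spectrum Sensing

We observe $Y=DX+E$, where the $L$ columns are snapshots, $X$ vanishes outside the blocks in $S$, and $E$ is noise.

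**Algorithm 1 (blind BOLS with threshold $\tau\ge0$).** Start with $Q=\emptyset$ and $R=Y$. While $\max_j|D[j]^TR|_q>\tau|R|_q$:

1. Add to $Q$ a block $j\notin Q$ that maximizes the score $|\Pi_{Q,j}R|_q$.
2. Set $R=P_Q^\perp Y$.

Return $Q$ and the least-squares estimate on $Q$.

For $q=2$, step 1 minimizes the next residual energy. For $L=1$, the exponent plays no role and Algorithm 1 is B-BOLS-CSS. Blind BOMP uses the score $|D[j]^TR|_q$ instead. Since $D[j]^TR=(P_Q^\perp D[j])^T\Pi_{Q,j}R$ whenever $P_QR=0$, such $R$ satisfy
$$|\Pi_{Q,j}R|_q\ge|D[j]^TR|_q,\tag{1}$$
with equality for $Q=\emptyset$.

### 2.3. Definitions

**Definition 1.** An algorithm is *exact on $S$* if, for every $X$ vanishing outside $S$ and every resolution of ties, its run on $Y=DX$ selects only blocks of $S$ and returns $X$.

**Definition 2.** For a matrix $A$ with $k$ row blocks $A[i]$ of height $d$, let
$$N_{L,q}(A)=\max_{|Z|_p\le1}\sum_i|A[i]Z|_p=\max_{\max_i|U[i]|_q\le1}|A^TU|_q,\tag{2}$$
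where $Z$ and $U$ have $L$ columns. The two expressions agree because each is the maximum of $\operatorname{tr}(U^TAZ)$ under both constraints. Define
$$\gamma=\max_{j\notin S}N_{L,q}(D_S^\dagger D[j]),\qquad \kappa=N_{L,q}(D_S^\dagger),\qquad \Gamma=\max\{\gamma,\tau\kappa\}.$$

We write $N_1$ for the case $L=1$. Directly from (2),
$$N_1(A)\le N_{L,q}(A)\le\rho_c(A):=\sum_i\|A[i]\|.\tag{3}$$

In computational statements, the input consists of $S$, a rational $\tau$ and a rational Gram matrix $D^TD$. These determine $\Gamma$.

**Definition 3.** A *test of strength $\xi\in(0,1)$* is a polynomial-time algorithm that accepts whenever $\Gamma\le\xi$ and rejects whenever $\Gamma\ge1$.

The class $\exists\mathbb R$ consists of the problems reducible in polynomial time to the real solvability of polynomial equations and inequalities. It contains NP. The complements of its problems form the class $\forall\mathbb R$. We use two published hardness results.

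**Fact 1 (Briët, Regev and Saket [12]).** Let $\|B\|_{2\to1}=\max_{\|z\|=1}\|Bz\|_1$ and fix $a<\sqrt{\pi/2}$. Unless P = NP, no polynomial-time algorithm returns a number in $[\|B\|_{2\to1},\,a\|B\|_{2\to1}]$ for every rational matrix $B$.

**Fact 2 (Abrahamsen, Adamaszek and Miltzow [13]).** It is $\exists\mathbb R$-complete to decide whether a system of equations of the forms $x=1$, $x+y=z$ and $xy=1$ has a solution with all variables in $[1/2,2]$.

## 3. Recovery Analysis and Verification for Blind BOLS

We first derive the exact condition and its noisy counterpart. We then study how well it can be verified.

### 3.1. Exact Condition in the Noiseless Scenario

**Lemma 1.** *Let $V$ range over the nonzero $m\times L$ matrices with columns in $\operatorname{span}(D_S)$, and put $h(V)=\max_{i\in S}|D[i]^TV|_q$. Then $h(V)>0$, and*
$$\gamma=\max_V\max_{j\notin S}\frac{|D[j]^TV|_q}{h(V)},\qquad \kappa=\max_V\frac{|V|_q}{h(V)}.$$

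*Proof.* The matrix $U=D_S^TV$ ranges over all nonzero $kd\times L$ matrices, and $V=(D_S^\dagger)^TU$. Apply the second expression in (2). ∎

Thus $\gamma$ is the worst ratio of an inactive score to the best active score in the first iteration. The key lemma shows that later iterations cannot be worse.

**Lemma 2.** *Let $2\le q\le\infty$, $\gamma<1$ and $Q\subsetneq S$. If $P_SV=V$ and $P_QV=0$, then*
$$|\Pi_{Q,j}V|_q\le\gamma\max_{i\in S\setminus Q}|\Pi_{Q,i}V|_q\qquad\text{for all }j\notin S.$$

*Proof.* See Appendix A. ∎

**Theorem 1.** *Let $L\ge1$ and $2\le q\le\infty$. Blind BOLS is exact on $S$ if and only if $\Gamma<1$. The same holds for blind BOMP for all $1\le q\le\infty$.*

*Proof.* Suppose that $\Gamma<1$, that $Q\subseteq S$, and that the residual $R$ is nonzero. By Lemma 1, $h(R)\ge|R|_q/\kappa>\tau|R|_q$, so the algorithm continues. The best active score is positive by (1). It strictly exceeds every inactive score, by Lemma 2 for BOLS and by Lemma 1 for BOMP. Hence the residual vanishes after at most $k$ selections, all in $S$. The algorithm then stops, and it returns $X$ because $D_S$ has full column rank.

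Conversely, suppose that $\gamma\ge1$, and let $Y$ attain the first maximum in Lemma 1. In its first iteration the algorithm either stops or may select an inactive block. If instead $\gamma<1$ and $\tau\kappa\ge1$, let $Y$ attain the second maximum. Every block correlation is then at most $h(Y)\le\tau|Y|_q$, so the algorithm returns zero. ∎

**Remark 1.** For $d=L=1$ and $\tau=0$, Theorem 1 is the result of [4], [5]. Sufficiency for BOMP with $L=1$ and $\tau=0$ is essentially in [9]. Since $\tau\kappa=N_{L,q}(D_S^\dagger\,\tau I)$, the stopping rule enters the condition exactly as an inactive block $\tau I$ would.

The restriction on $q$ cannot be relaxed.

**Theorem 2.** *For every $1\le q<2$ there are $D$, $S$, $L$ and a noiseless signal on $S$ with the following properties. First, $\max_{j\notin S}\rho_c(D_S^\dagger D[j])<1$. Second, BOLS with $\tau=0$ selects an inactive block in its second iteration, without a tie.*

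*Proof.* See Appendix B. ∎

**Corollary 1.** *If $q\ge2$ and $(2k-1)d\mu_B<1$, then BOLS with $\tau=0$ is exact on every support of at most $k$ blocks.*

*Proof.* It is shown in [7] that such a $D_S$ has full column rank and that
$$\rho_c(D_S^\dagger D[j])\le\frac{kd\mu_B}{1-(k-1)d\mu_B}<1.$$
Apply (3) and Theorem 1. ∎

### 3.2. Recovery Condition in the Noisy Scenario

Let $L=1$, $kd<m$ and $y=Dx+\epsilon$ with $\epsilon\sim\mathcal N(0,\sigma^2I)$. Ties are resolved by the smallest index. Let $\lambda$ be the least eigenvalue of $D_S^TD_S$. For $0<\alpha<1$, put
$$\eta=\sqrt d+\sqrt{2\log\frac{(k+1)N_B}{\alpha}},\qquad \zeta_\pm=\sqrt{m-kd}\pm\Big(1+\sqrt{2\log(1/\alpha)}\Big).$$

**Theorem 3.** *Suppose that $\Gamma<1$, that $\tau\zeta_-\ge\eta$, and that*
$$\frac{\lambda}{\sigma}\min_{i\in S}\|x[i]\|>\eta+\max\Big\{\frac{\eta}{1-\gamma},\ \frac{\tau\zeta_+}{\sqrt{1-\tau^2\kappa^2}}\Big\}.\tag{4}$$
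*Then blind BOLS returns $S$ with probability at least $1-3\alpha$.*

*Proof.* See Appendix C. ∎

**Remark 2.** Take $\tau=\eta/\zeta_-$, with $\lambda$, $1-\Gamma$ and $\zeta_-/\zeta_+$ bounded away from zero. Then (4) asks for block norms of order $\sigma\sqrt{d+\log(N_B/\alpha)}$, whereas [1] asks for order $\sigma\sqrt{dm}$.

If $\Gamma>1$, the failure in the proof of Theorem 1 holds on an open set of observations that meets $\operatorname{span}(D_S)$. For nondegenerate Gaussian coefficients, the error probability then stays bounded away from zero as $\sigma\to0$.

### 3.3. An Optimal Semidefinite Test

In this subsection $q=2$, and we write $N_L=N_{L,2}$. Define
$$N_*(A)^2=\max\{\operatorname{tr}(AA^TM):\ M\succeq0,\ \operatorname{tr}M[i,i]\le1\text{ for all }i\},\tag{5}$$
where $M[i,i]$ is the $i$-th diagonal block. This is the relaxation considered in [10].

Let $\chi_L$ be the norm of a standard Gaussian vector in $\mathbb R^L$, and put $c_L=\mathbb E\chi_L/\sqrt L$. The sequence $c_L$ increases from $c_1=\sqrt{2/\pi}$ to $1$.

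Our examples rest on the following observation.

**Lemma 3.** *Let $G\succ0$ be a $kd\times kd$ matrix with identity diagonal blocks, and let $A\in\mathbb R^{kd\times d}$ satisfy $A^TGA\preceq I$. Then*
$$\begin{pmatrix}G&GA\\A^TG&I\end{pmatrix}$$
*is the Gram matrix of a measurement matrix $(D_S,D[j])$ with $D_S^\dagger D[j]=A$. For $G=I$, it suffices that $N_1(A)\le1$.*

*Proof.* The Schur complement is $I-A^TGA\succeq0$, and $D_S^\dagger D[j]=G^{-1}GA$. The last claim follows from $\|A\|\le N_1(A)$. ∎

**Theorem 4.** *If $A$ has $r$ columns and $L\ge\min\{r,kd\}$, then $N_L(A)=N_*(A)$. For all $L<L'$,*
$$N_L(A)\le N_{L'}(A)\le\frac{c_{L'}}{c_L}N_L(A).\tag{6}$$
*In particular, $N_L\le N_*\le N_L/c_L$. For $L'\le d$, no smaller constant in (6) is valid for all matrices of the form $D_S^\dagger D[j]$.*

*Proof.* See Appendix D. ∎

**Remark 3.** For blocks $A[i]$ of rank one, these constants are those of the little Grothendieck inequality [14] and its rank-constrained versions [15], [16]. The averaging argument and the extremal example are adapted from that setting. Together with Theorem 1, they show that (5) is the exact condition for BOLS with many snapshots.

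**Theorem 5.** *Fix $L\ge1$. For every $\xi<c_L$ there is a test of strength $\xi$. Unless P = NP, there is none for any $\xi>c_L$. The impossibility holds in each of the following cases:*

1. *$\tau=0$, the active blocks are mutually orthogonal, and there is one inactive block;*
2. *$d=1$ and $\gamma=0$.*

*Proof.* For the test, solve (5) to a small constant additive accuracy for $A=\tau D_S^\dagger$ and for each $A=D_S^\dagger D[j]$. This takes polynomial time, since $AA^T$ is rational and the feasible set is bounded and contains a ball of inverse-polynomial radius. Accept if all resulting upper bounds are below one. By Theorem 4, the largest of the exact values $N_*(A)$ lies in $[\Gamma,\Gamma/c_L]$, so the test has the required strength. For the impossibility, see Appendix E. ∎

Thus block structure alone makes verification hard, and so does blind stopping alone.

### 3.4. Complexity of Exact Verification

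In this subsection $L=1$. By Corollary 1, BOLS with $\tau=0$ is always exact when $(2k-1)d\mu_B<1$. The next theorem shows what happens just beyond that threshold.

**Theorem 6.** *Deciding whether blind BOLS is exact on a given support is $\forall\mathbb R$-complete. For every fixed $\varepsilon>0$, it remains so when $\tau=0$ and $(2k-1)d\mu_B\le1+\varepsilon$.*

*Proof.* See Appendix F. ∎

Let $K^*(D)$ be the reconstructible sparsity level. This is the largest $k$ such that, for every support $S$ of at most $k$ blocks, $D_S$ has full column rank and BOLS with $\tau=0$ is exact on $S$.

**Corollary 2.** *Fix $0<\varepsilon<1/4$. Unless P = NP, no polynomial-time algorithm distinguishes $K^*(D)\ge m^{1/2-\varepsilon}$ from $K^*(D)\le m^\varepsilon$, even when $n\ge2m$.*

*Proof.* See Appendix G. ∎

## 4. Comparisons with Existing Results

The comparisons in this section use closed-form examples in place of simulations.

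### 4.1. Comparison with the ERC in [1], [3] and [7]

In the first iteration, the existing ERC reads $\max_{j\notin S}\rho_c(D_S^\dagger D[j])<1$. Since $N_*\le\rho_c$, the condition from (5) is never more restrictive.

The gap between them is unbounded. Take $k=d$, $G=I$ and $A[i]=e_1e_i^T/(2\sqrt k)$ in Lemma 3. The Cauchy–Schwarz inequality gives $N_1(A)=N_*(A)=1/2$, whereas $\rho_c(A)=\sqrt k/2$. By contrast, $N_*$ never exceeds $1.254\,N_1$.

### 4.2. Comparison with the Scalar Multi-Snapshot Condition

For $d=1$, the matrix $D_S^\dagger D[j]$ has one column, so the three quantities in (3) coincide. For longer blocks they separate, and (2) and Theorem 4 give the following table.

| Fusion rule | Norm that defines $\gamma$ | Exact condition for BOMP | Exact condition for BOLS |
|---|---|---|---|
| $q=\infty$, any $L$ | $N_1$ | yes | yes |
| $q=2$, $L\ge d$ | $N_*$ | yes | yes |
| $q=1$, $L\ge k$ | $\rho_c$ | yes | no |

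For a small example, let $d=2$, $k=3$, $G=I$ and $A[i]=0.49\,e_1u_i^T$, where $u_1,u_2,u_3$ are unit vectors at mutual angles of $120^\circ$. Then
$$N_1(A)=0.49\max\|{\pm u_1\pm u_2\pm u_3}\|=0.98,\qquad N_2(A)\ge0.49\cdot3/\sqrt2>1.03.$$
With $\tau=0$, BOLS is exact for one snapshot. For some pairs of snapshots, however, least-squares selection picks the inactive block first.

### 4.3. Comparison with the Coherence Condition in [1]

Let $k\ge2$, take the matrix $G$ of (10) below, and put $A[i]=I/k$. Then $(2k-1)d\mu_B=1$ and $\gamma=1$. Hence the threshold of Corollary 1 cannot be raised, as is known for $d=1$ [17].

For this example with $d=1$ and $k\to\infty$, the cubic in the proof of [1, Theorem 1] tends to $(t-1)^2(3t-2)$ at $t=1/2$, which is negative. Negativity of that cubic therefore does not guarantee the ERC for every matrix. None of our proofs relies on it.

## 5. Conclusion

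We have determined when blind BOLS recovers every spectrum on a given support. The condition is decided by the first iteration, is the same as for blind BOMP, and extends to $\ell_q$ fusion precisely for $q\ge2$. For one snapshot it can be verified within a factor $\sqrt{\pi/2}$, and no better unless P = NP. Under that assumption, every efficiently computable sufficient condition must therefore fail to certify some matrices on which the algorithm succeeds with a margin of about 20 percent.

## Appendix A. Proof of Lemma 2

The case $q=\infty$ follows by applying the case $L=1$ to each column and using (3). Assume therefore that $1<p\le2$. Fix $j\notin S$ and put $A=D_S^\dagger D[j]$.

For a unit vector $a$, the unit vector $w=D[j]a$ satisfies
$$\|P_Qw\|\le\|P_Sw\|\le\sum_i\|A[i]a\|\le\gamma<1,$$
so $P_Q^\perp w\ne0$. For each column $v_l$ of $V$, we can therefore choose a unit vector $a_l$ such that $w_l=D[j]a_l$ satisfies
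$$\langle v_l,w_l\rangle=\|\Pi_{Q,j}v_l\|\,\|P_Q^\perp w_l\|.\tag{7}$$

*Step 1: common weights for all snapshots.* This step is a finite form of Maurey's change of density [18]. Put $b_{il}=\|A[i]a_l\|$, and discard the indices $i$ for which all $b_{il}$ vanish. If none remains, then $P_Sw_l=0$ for all $l$, and (7) proves the lemma.

Otherwise, let the probability vector $\theta$ maximize
$$\Phi=\sum_is_i,\qquad s_i=\Big(\sum_l\theta_lb_{il}^p\Big)^{1/p}.$$
Taking $Z$ with columns $\theta_l^{1/p}a_l$ in (2) shows that $\Phi\le\gamma$.

Every $s_i$ is positive at the maximum. Indeed, if $s_i=0$, a step of length $t$ towards the uniform vector would gain order $t^{1/p}$ and lose only $O(t)$. The derivative towards the $l$-th vertex of the simplex is nonpositive, which gives $\sum_is_i^{1-p}b_{il}^p\le\Phi$. With $\omega_i=s_i/\Phi$, we obtain
$$\sum_i\omega_i=1,\qquad\sum_i\omega_i^{1-p}b_{il}^p\le\gamma^p\quad\text{for every }l.\tag{8}$$

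*Step 2: projection.* Fix $l$, put $u_i=D[i]A[i]a_l/\omega_i$, and let $\mathbb E$ denote averaging over $i$ with weights $\omega_i$. Then $\mathbb Eu_i=P_Sw_l$, and $\mathbb E\|u_i\|^p\le\gamma^p$ by (8). Since $p/2\le1$, the reverse Minkowski inequality gives
$$(\mathbb E\|P_Q^\perp u_i\|^p)^{2/p}+(\mathbb E\|P_Qu_i\|^p)^{2/p}\le(\mathbb E\|u_i\|^p)^{2/p}\le\gamma^2.$$
By Jensen's inequality, the second term is at least $\|P_Q\mathbb Eu_i\|^2=\|P_Qw_l\|^2$. As $\gamma<1$,
$$(\mathbb E\|P_Q^\perp u_i\|^p)^{2/p}\le\gamma^2-\|P_Qw_l\|^2\le\gamma^2\|P_Q^\perp w_l\|^2.\tag{9}$$

*Step 3: comparison of scores.* Since $P_Sv_l=v_l$ and $P_Qv_l=0$, Hölder's inequality and (9) give
$$\langle v_l,w_l\rangle=\mathbb E\langle\Pi_{Q,i}v_l,P_Q^\perp u_i\rangle\le\gamma\|P_Q^\perp w_l\|\,(\mathbb E\|\Pi_{Q,i}v_l\|^q)^{1/q}.$$
By (7), $\|\Pi_{Q,j}v_l\|^q\le\gamma^q\sum_i\omega_i\|\Pi_{Q,i}v_l\|^q$. The weights do not depend on $l$, so summation yields
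$$|\Pi_{Q,j}V|_q^q\le\gamma^q\sum_i\omega_i|\Pi_{Q,i}V|_q^q.$$
The terms with $i\in Q$ vanish, and the lemma follows. ∎

## Appendix B. Proof of Theorem 2

Let $L=d\ge2$ and $\beta=\sqrt{1-1/d}$. Take orthonormal vectors $u_{i,l}$ for $0\le i\le d+1$ and $1\le l\le d$. Let $S=\{0,\dots,d\}$, and for $1\le i\le d$ define
$$D[0]e_l=u_{0,l},\qquad D[i]e_l=\begin{cases}u_{i,i},&l=i,\\ \beta u_{0,l}+d^{-1/2}u_{i,l},&l\ne i.\end{cases}$$
The inactive block has columns
$$D[d+1]e_l=\frac\beta d\sum_{i=1}^dD[i]e_l+b\,u_{d+1,l},$$
where $b>0$ gives them unit norm. Each block has orthonormal columns, $D_S$ has full column rank, and $\rho_c(D_S^\dagger D[d+1])=\beta<1$.

Take the snapshots $y_l=u_{0,l}+u_{l,l}=D[0]e_l+D[l]e_l$. In the first iteration, block $0$ has score $d^{1/q}$, and the other active blocks have the smaller score $(1+(d-1)\beta^q)^{1/q}$. By Lemma 1 and (3), the inactive score is also smaller. Hence block $0$ is selected, and the residual columns become $u_{l,l}$.

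Every remaining active block now has score $1$. The coefficient of $u_{0,l}$ in $D[d+1]e_l$ is $\beta^4$, so the projected column has squared norm $1-\beta^8\le4/d$. Its inner product with $u_{l,l}$ is $\beta/d$. The inactive score is therefore at least $\beta d^{1/q-1/2}/2$. Since $q<2$, this exceeds $1$ for large $d$. ∎

## Appendix C. Proof of Theorem 3

Write $y=D_S\tilde x+z$, where $\tilde x=D_S^\dagger y$ and $z=P_S^\perp\epsilon$ are independent. As in [2], consider the sets $Q_0\subset\dots\subset Q_k=S$ obtained by restricting the selection to $S$. They depend only on $\tilde x$, because $\Pi_{Q,i}z=0$ for $Q\subset S$ and $i\in S$.

Consider the vectors
$$\sqrt\lambda\,(\tilde x[i]-x[i]),\qquad\Pi_{Q_t,j}z,\qquad D[j]^Tz,$$
for $i\in S$, $j\notin S$ and $t<k$. There are at most $(k+1)N_B$ of them. Each is centered Gaussian, with covariance of rank at most $d$ and norm at most $\sigma^2$; for the second kind this holds conditionally on $\tilde x$. By Gaussian concentration, with probability at least $1-3\alpha$, all have norm at most $\sigma\eta$ and $\sigma\zeta_-\le\|z\|\le\sigma\zeta_+$. We work on this event.

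Suppose that the algorithm has selected $Q_t$ with $t<k$. Its residual is $v+z$, where $v=P_{Q_t}^\perp D_S\tilde x$. The coefficients of $v$ on $S\setminus Q_t$ are those of $\tilde x$, and $D_S^Tv$ has at most $k-t$ nonzero blocks. Hence
$$h(v)\ge\frac{\sqrt\lambda\,\|v\|}{\sqrt{k-t}}\ge\lambda\min_{i\in S}\|\tilde x[i]\|\ge\lambda\min_{i\in S}\|x[i]\|-\sigma\eta,$$
where the last step uses $\lambda\le1$. By (4) and Lemma 1,
$$h(v)^2>\tau^2\big(\kappa^2h(v)^2+\|z\|^2\big)\ge\tau^2\|v+z\|^2,$$
so the algorithm continues.

By Lemma 2 and (1), the best active score of $v$ exceeds every inactive score by at least $(1-\gamma)h(v)>\sigma\eta$. Adding $z$ leaves the active scores unchanged and changes the inactive ones by at most $\sigma\eta$. The algorithm therefore selects $Q_{t+1}$.

After $k$ iterations the residual is $z$. Since $\max_j\|D[j]^Tz\|\le\sigma\eta\le\tau\|z\|$, the algorithm stops. ∎

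## Appendix D. Proof of Theorem 4

For $q=2$, the two expressions in (2) depend only on $ZZ^T$ and $UU^T$, respectively. The first shows that $N_L$ is nondecreasing in $L$ and constant for $L\ge r$. The second shows that $N_L=N_*$ for $L\ge kd$.

For the upper bound in (6), let $O$ be a uniformly random $L'\times L$ matrix with orthonormal columns. Every unit vector $b$ satisfies $\mathbb E\|O^Tb\|=\mathbb E\chi_L/\mathbb E\chi_{L'}$. Let $B$ have $L'$ columns, singular values $s_t$ with $\sum_ts_t^2=1$, and right singular vectors $b_t$. By concavity of the square root,
$$\mathbb E|BO|_2=\mathbb E\Big(\sum_ts_t^2\|O^Tb_t\|^2\Big)^{1/2}\ge\sum_ts_t^2\,\mathbb E\|O^Tb_t\|=\frac{\mathbb E\chi_L}{\mathbb E\chi_{L'}}.$$
Let $Z$ attain $N_{L'}(A)$, and apply this bound, after scaling, to each $A[i]Z$. We obtain
$$\frac{\mathbb E\chi_L}{\mathbb E\chi_{L'}}N_{L'}(A)\le\mathbb E\sum_i|A[i]ZO|_2\le N_L(A)\,\mathbb E|ZO|_2\le N_L(A)\sqrt{L/L'},$$
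which is (6).

For sharpness, let $A[i]=e_1u_i^T/k$, with $u_i$ independent and uniform on the unit sphere of $\mathbb R^d$. Since $N_1(A)\le1$, Lemma 3 applies. The functions $Z\mapsto\|Z^Tu\|$ are uniformly Lipschitz on a compact set, so the law of large numbers gives
$$N_L(A)\to\max_{|Z|_2=1}\mathbb E\|Z^Tu_1\|\qquad(k\to\infty).$$
For $L\le d$, the expectation is a symmetric concave function of the $L$ squared singular values of $Z$. It is largest when they are equal, and its value is then $c_L/\mathbb E\chi_d$. Hence $N_{L'}(A)/N_L(A)\to c_{L'}/c_L$. ∎

## Appendix E. Proof of the Impossibility in Theorem 5

Suppose that a test of strength $\xi>c_L$ exists. Consider instances indexed by $t>0$ for which
$$tg\le\Gamma\le tg\,c_L/c_1,$$
where $g$ is known within a polynomial factor. The test accepts if $tg\le\xi c_1/c_L$ and rejects if $tg\ge1$.

Run it on a geometric grid with ratio $1+\varepsilon$. The reciprocal of the largest accepted $t$ lies in $[g,ag]$, where
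$$a=(1+\varepsilon)\frac{c_L}{\xi}\sqrt{\pi/2}.$$
For small $\varepsilon$ we have $a<\sqrt{\pi/2}$. By Fact 1, it suffices to construct such instances in which $g$ determines $\|B\|_{2\to1}$ to an arbitrarily small constant relative error. Note that the largest entry of a nonzero $B$ determines $\|B\|_{2\to1}$ within a polynomial factor.

*Case 1.* Let $B$ be $k\times d$ with rows $b_i^T$, and put $A[i]=t\,e_1b_i^T$. Then $N_1(A)=tg$ with $g=\|B\|_{2\to1}$. If $A^TA\not\preceq I$, which can be checked in polynomial time, then $tg>1$ and we record a rejection. Otherwise, apply Lemma 3 with $G=I$ and take $\tau=0$. The required bounds on $\Gamma$ follow from (6).

*Case 2.* Let $B$ have $r$ rows. For a rational $0<\delta\le1/2$, put
$$H=\delta^2(BB^T+\delta I)^{-1},\qquad\Lambda=I-\operatorname{diag}(H),\qquad G=\begin{pmatrix}H+\Lambda&H-\Lambda\\H-\Lambda&H+\Lambda\end{pmatrix}.$$
Since $\|H\|\le\delta$, we have $\Lambda\succeq I/2$. The matrix $G$ has unit diagonal. It acts as $2H$ on vectors $(u,u)$ and as $2\Lambda$ on vectors $(v,-v)$, so it is positive definite. Take $D_S^TD_S=G$, with all inactive columns orthogonal to $D_S$.

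Let $g=N_1(D_S^\dagger)$. By (2), $g^2$ is the maximum of the quadratic form of $G^{-1}$ over the cube $[-1,1]^{2r}$. At a point $(u+v,u-v)$ of the cube, we have $u,v\in[-1,1]^r$, and the form equals $u^TH^{-1}u+v^T\Lambda^{-1}v$. Since $\max_{u\in[-1,1]^r}\|B^Tu\|=\|B\|_{2\to1}$,
$$\|B\|_{2\to1}^2\le\delta^2g^2\le\|B\|_{2\to1}^2+r\delta+2r\delta^2.$$
A value of $\delta$ with polynomially many digits makes the relative error as small as required. Take $\tau=t$ and apply (6). ∎

## Appendix F. Proof of Theorem 6

*Membership.* By (2), $N_1(A)\ge1$ if and only if some $u$ satisfies $u^TAA^Tu\ge1$ and $\|u[i]\|^2\le1$ for all $i$. By Theorem 1, failure of exactness therefore belongs to $\exists\mathbb R$.

*Step 1: a homogeneous system.* Start from a system as in Fact 2. Introduce a variable $x_0$, replace $x=1$ by $x=x_0$, and replace $xy=1$ by $xy=x_0^2$. For each original variable $x$, add a variable $s_x$ and the equation
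$$(2x-x_0)(2x_0-x)=s_x^2.$$
If $x_0=0$, these last equations force all variables to vanish. If $x_0=1$, they are solvable exactly when every $x$ lies in $[1/2,2]$. Thus the original system is solvable if and only if the new one has a nonzero solution.

Each quadratic equation equates two products of linear forms. Introduce four new variables for it, set them equal to the four forms, and replace the equation by $z_1z_2-z_3z_4=0$. Collect all variables in a vector $a\in\mathbb R^d$.

Every equation can now be written as $a^TFa=0$, with a rational symmetric $F$ satisfying $F^3=F$. For a linear equation $b^Ta=0$, take $F=bb^T/(b^Tb)$. For a quadratic one, take $F=e_1e_2^T+e_2e_1^T-e_3e_4^T-e_4e_3^T$ in its four coordinates.

*Step 2: the matrix $A$.* Fix a rational point $(c,s)$ on the unit circle with $c,s>0$ and $1-c+s\le\varepsilon/3$. Let $k$ be twice the number of equations. For each equation, give $A$ the two blocks
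$$A_\pm=\frac1k\big(I+(c-1)F^2\pm sF\big).$$
The eigenvalues of $F$ lie in $\{0,1,-1\}$, so $A_\pm^TA_\pm=(I\pm2csF)/k^2$. Hence $A^TA=I/k$, and every unit vector $a$ satisfies
$$\sum_i\|A[i]a\|=\frac1k\sum_F\Big(\sqrt{1+2cs\,a^TFa}+\sqrt{1-2cs\,a^TFa}\Big)\le1.$$
Equality holds exactly when $a^TFa=0$ for every $F$. Therefore $N_1(A)=1$ if the system is solvable, and $N_1(A)<1$ otherwise.

*Step 3: coherence.* Put $\delta=1/(2k-1)$ and
$$G=\big((1+\delta)I_k-\delta\mathbf 1\mathbf 1^T\big)\otimes I_d.\tag{10}$$
Its eigenvalues are $k\delta$ and $2k\delta$. Thus $G\succ0$ and $A^TGA\preceq2\delta I\preceq I$, so Lemma 3 applies.

The off-diagonal blocks of $G$ have norm $\delta$. The block $(GA)[i]=A[i]-\delta\sum_{l\ne i}A[l]$ would equal $\delta I$ if every $A[l]$ were $I/k$. Since $\|A[l]-I/k\|\le\varepsilon/(3k)$,
$$\|(GA)[i]\|\le\delta+\frac{\varepsilon}{3k}\big(1+(k-1)\delta\big)\le(1+\varepsilon)\delta.$$
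Hence $(2k-1)d\mu_B\le1+\varepsilon$. By Theorem 1, BOLS with $\tau=0$ is exact on $S$ if and only if the system is unsolvable.

In the solvable case the failure is a tie in the first iteration. If the inactive block is listed first, the smallest-index rule selects it. ∎

## Appendix G. Proof of Corollary 2

Take $A$ from Appendix F, repeating equations so that $k\ge6$. Apply Lemma 3 with $G=I$, and give the additional block the index $0$. Since $A^TA=I/k$, the resulting matrix $D'$ has full column rank.

If the system is solvable, BOLS is not exact on $\{1,\dots,k\}$. If it is unsolvable, we claim that BOLS is exact on every support $T$ of $D'$. For $0\notin T$ this follows from $\gamma\le N_1(A)<1$.

Let $0\in T$ and $j\notin T$, and let $a$ be a unit vector. The normal equations for $x=(D'_T)^\dagger D'[j]a$ give
$$x[0]=\Big(I-\sum_{i\in T\setminus\{0\}}A[i]^TA[i]\Big)^{-1}A[j]^Ta,\qquad x[i]=-A[i]x[0]\quad(i\in T\setminus\{0\}).$$
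Since $\|A[j]\|\le2/k$ and $N_1(A)\le1$, we have $\sum_{i\in T}\|x[i]\|\le2\|x[0]\|\le4/(k-1)<1$. This proves the claim.

For every prime $r>2$, DeVore [19] constructs an $r^2\times r^3$ matrix $W$ with unit columns whose pairwise inner products lie in $\{0,1/r,2/r\}$. Let $D$ be the direct sum of $D'$ and $W\otimes I_d$, so that $m=(r^2+k+1)d$.

For any support, $\gamma$ is the larger of its values in the two summands. By Corollary 1, BOLS is exact in the second summand on all supports of at most $r/4$ blocks. Thus $K^*(D)<k$ if the system is solvable, and $K^*(D)\ge\lfloor r/4\rfloor$ otherwise.

Choose $r$ between $(kd)^C$ and $2(kd)^C$, with a large constant $C=C(\varepsilon)$. Then $k\le m^\varepsilon$, $\lfloor r/4\rfloor\ge m^{1/2-\varepsilon}$ and $n\ge2m$. The reduction takes polynomial time, and the problem in Fact 2 is NP-hard. ∎
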